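\documentclass[10pt,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{prb}{Problem}
\newtheorem{t_mod}{Traffic Model}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bchi}{\boldsymbol{\chi}}
\newcommand{\bphi}{\boldsymbol{\varphi}}

\begin{document}

\title{A short proof of local stability for passive vehicular admission control in uncertain traffic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vehicular admission control (VAC) counters urban congestion by regulating the rate at which vehicles enter each region of a road network.
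Ramp, Kasis and Timotheou recently studied decentralized VAC schemes in networks with uncertain, Lipschitz macroscopic fundamental diagrams.
They proved convergence near an interior equilibrium when each scheme is locally asymptotically stable under constant input and locally input strictly passive with a sufficiently large margin.
Their proof applies LaSalle's invariance principle and then determines the largest invariant set.
This paper gives a shorter, elementary proof with the same gain condition and no additional assumptions.
We keep their energy function and replace the invariance analysis by one application of Gronwall's inequality to the controllers.
The proof uses no limit sets and does not need closed-loop solutions to be unique.
An example shows that uniqueness can indeed fail under the hypotheses of the theorem.
A brief addition covers the same schemes with an integrator in parallel.
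\end{abstract}

\section{Introduction\label{sec:intro}}

\IEEEPARstart{U}{rban} roads discharge fewer vehicles once their density passes a critical value, so congestion tends to reinforce itself.
At the scale of a city region this effect is described by the \textit{macroscopic fundamental diagram} (MFD), which relates outflow to density\cite{daganzo,geroliminis}.
\textit{Vehicular admission control} (VAC) seeks to prevent it by holding vehicles at their origins, for instance through route reservations\cite{menelaou}.
Since MFDs are known only approximately, such schemes need stability guarantees that tolerate modelling error.

A guarantee of this kind was obtained by Ramp, Kasis and Timotheou\cite[Thm.~1]{ramp}.
They showed that solutions starting near an equilibrium converge if the passivity margin of each regional controller exceeds a bound computed from the region and its neighbours.
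Their analysis belongs to the dissipativity approach to large-scale systems\cite{moylan}, and draws on work in network flow control\cite{wen} and power systems\cite{kasis}.
It constructs an energy function whose derivative is bounded by a negative multiple of the squared density error.
This bound does not involve the controller states, and the main task is to show that these converge as well.
In\cite{ramp}, the only proof known to us, this is done with LaSalle's invariance principle, followed by a study of the individual storage functions on the largest invariant set.

That route needs more theory than is apparent.
The textbook invariance principle\cite[Thm.~4.4]{khalil} concerns locally Lipschitz vector fields, whereas the controller outputs in\cite{ramp} are only continuous.
At the stated generality the closed loop need not define a flow, and one has to appeal to a version of the principle for non-unique solutions, see e.g.\cite{ryan98}.

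A separate line of work asks when a driven system inherits convergence from its input.
Sontag\cite{sontag} treated convergent inputs by comparing driven and unforced solutions on a time window of fixed length.
Related results for $\mathcal{L}_p$ signals appear in\cite{teel,ryan05,jayawardhana}.
We borrow the fixed-window comparison from this literature, but invoke none of its theorems, since the estimate needed here takes only a few lines.

\noindent\textbf{Contributions.}\quad We give a self-contained proof of\cite[Thm.~1]{ramp} in three steps:
\begin{enumerate}[(i)]
\item The energy inequality of\cite{ramp} confines the state to a small ball and makes the density error square integrable.
\item Gronwall's inequality, applied to the controllers alone, shows that their states converge.
\item The energy then approaches zero along a sequence of times. Being monotone, it tends to zero.
\end{enumerate}
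The simplification lies in (ii) and (iii), which replace the whole invariance analysis.
The order of these two steps matters: once the controller states are settled, the convergence of the densities requires no further estimate.
The theorem and the energy function are due to\cite{ramp}.

\noindent\textbf{Paper structure.}\quad Sections~\ref{sec:problem} and~\ref{sec:vac} recall the network model and the admission control schemes.
Section~\ref{sec:stab} states the stability results and compares the two proofs.
Section~\ref{sec:ex} exhibits an admissible scheme with non-unique solutions, and Section~\ref{sec:concl} concludes.
The appendices contain the proofs.

\noindent\textbf{Notation.}\quad Bold symbols stack the corresponding regional quantities, $|\cdot|$ is the Euclidean norm, and an asterisk marks an equilibrium value.
A solution is a continuously differentiable solution, maximally extended in forward time.

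\section{Problem Formulation\label{sec:problem}}

\subsection{Model description}

The regions form a finite set $\mathcal{N}$, and distinct regions are joined by directed edges in $\mathcal{E}$.
Region $i$ has predecessors $\mathcal{P}_i=\{j:(j,i)\in\mathcal{E}\}$, successors $\mathcal{S}_i=\{j:(i,j)\in\mathcal{E}\}$, length $L_i>0$ and density $\rho_i\in[0,\rho_i^J]$.
Its total outflow is
\begin{equation}\label{eq:g}
g_i(\rho_i)=r_if_i(\rho_i)+d_i(\rho_i),
\end{equation}
where $f_i$ is the nominal MFD, $r_i\geq0$ is the trip completion ratio and $d_i$ is the modelling uncertainty.

\begin{asm}\label{asm:lip}
The functions $f_i$ and $d_i$ are Lipschitz on $[0,\rho_i^J]$, with constants $v_i^L$ and $v_i^{d,L}$ respectively.
\end{asm}

Thus $g_i$ has Lipschitz constant
\begin{equation*}
\kappa_i=r_iv_i^L+v_i^{d,L}.
\end{equation*}
A fraction $w_{ij}\geq0$ of the outflow of region $i$ moves to $j\in\mathcal{S}_i$, and the remaining fraction $w_{ii}\geq0$ leaves the network.
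If $u_i$ is the admitted demand, conservation of vehicles reads
\begin{equation}\label{eq:rho}
L_i\dot\rho_i=-g_i(\rho_i)+\sum_{j\in\mathcal{P}_i}w_{ji}g_j(\rho_j)+u_i,\quad i\in\mathcal{N}.
\end{equation}

\begin{t_mod}\label{mod}
The network obeys \eqref{eq:g}, \eqref{eq:rho} and Assumption~\ref{asm:lip}.
\end{t_mod}

The model in\cite{ramp} also requires a connected graph and non-negative, concave, single-peaked MFDs.
These properties are not needed below.

\subsection{Problem Statement}

\begin{prb}\label{prb}
Give a proof of\cite[Thm.~1]{ramp} that:
\begin{enumerate}[(i)]
\item keeps its gain condition and adds no assumption,
\item applies to every solution starting near the equilibrium, whether or not it is unique,
\item uses neither an invariance principle nor a general convergence theorem in its place.
\end{enumerate}
\end{prb}

\section{Vehicular admission control schemes\label{sec:vac}}

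Each region computes its admitted demand from its own density by
\begin{subequations}\label{eq:vac}
\begin{align}
\dot x_i&=\chi_i(x_i,-\rho_i),\label{eq:vac_x}\\
u_i&=y_i(x_i,-\rho_i),\label{eq:vac_u}
\end{align}
\end{subequations}
where $\chi_i$ is locally Lipschitz and $y_i$ is continuous on $\mathbb{R}^{n_i}\times[-\rho_i^J,0]$.
Static schemes correspond to $n_i=0$.

\subsection{Equilibrium points}

\begin{defi}\label{def:eq}
A point $(\bx^*,\br^*)$ is an \textit{interior equilibrium} if the right-hand sides of \eqref{eq:rho} and \eqref{eq:vac_x} vanish there and $0<\rho_i^*<\rho_i^J$ for all $i\in\mathcal{N}$.
\end{defi}

Fix such a point, and write $e_i=\rho_i-\rho_i^*$ and $y_i^*=y_i(x_i^*,-\rho_i^*)$.
We call $\dot x_i=\chi_i(x_i,-\rho_i^*)$ the \textit{frozen} controller.

\begin{asm}\label{asm:frozen}
Each $x_i^*$ is a locally asymptotically stable equilibrium of the frozen controller.
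\end{asm}

This is a standing assumption in\cite[Sec.~III]{ramp}, where it is imposed for every constant density.

\subsection{Passive admission control schemes}

\begin{asm}\label{asm:pass}
For each $i\in\mathcal{N}$ there are a constant $\eta_i>0$, open neighbourhoods $\mathcal{X}_i$ of $x_i^*$ and $\mathcal{U}_i$ of $-\rho_i^*$, and a continuously differentiable function $V_i$ on $\mathcal{X}_i$, zero at $x_i^*$ and positive elsewhere, such that
\begin{equation}\label{eq:pass}
\nabla V_i(x_i)^T\chi_i(x_i,-\rho_i)\leq-e_i\big(y_i(x_i,-\rho_i)-y_i^*\big)-\eta_ie_i^2
\end{equation}
for all $(x_i,-\rho_i)\in\mathcal{X}_i\times\mathcal{U}_i$.
\end{asm}

This is local input strict passivity.
In\cite[Def.~2]{ramp} the last term is $-\theta_i(-e_i)$ with $\theta_i(-e_i)\geq\eta_ie_i^2$, which gives \eqref{eq:pass} with the same $\eta_i$.

\subsection{Integrator-passive admission control schemes}

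To track a set-point $\tilde\rho_i$, one may replace \eqref{eq:vac_u} by
\begin{equation}\label{eq:int}
u_i=y_i(x_i,-\rho_i)+z_i,\qquad \upsilon_i\dot z_i=\tilde\rho_i-\rho_i,
\end{equation}
with $\upsilon_i>0$.
An interior equilibrium $(\bx^*,\br^*,\bz^*)$ is then defined as above, with the further requirement $\rho_i^*=\tilde\rho_i$.
Assumptions~\ref{asm:frozen} and~\ref{asm:pass} continue to refer to the pair $(\chi_i,y_i)$ only.

\section{Traffic Network Stability\label{sec:stab}}

The following statement contains\cite[Thm.~1]{ramp}, whose conclusion is convergence to the set of equilibria.

\begin{thm}\label{thm}
Let $(\bx^*,\br^*)$ be an interior equilibrium of Traffic Model~\ref{mod} under the schemes \eqref{eq:vac}, and let Assumptions~\ref{asm:frozen} and~\ref{asm:pass} hold.
Put $a_{ji}=w_{ji}\kappa_j$.
Suppose that there are constants $\xi_{ji}>0$, $(j,i)\in\mathcal{E}$, such that
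\begin{equation}\label{eq:gain}
\zeta_i:=\eta_i-\kappa_i-\sum_{j\in\mathcal{P}_i}\frac{a_{ji}}{2\xi_{ji}}-\sum_{j\in\mathcal{S}_i}\frac{\xi_{ij}a_{ij}}{2}>0
\end{equation}
for all $i\in\mathcal{N}$.
Then $(\bx^*,\br^*)$ is Lyapunov stable, and it has an open neighbourhood $\mathcal{M}$ such that every solution starting in $\mathcal{M}$ exists for all $t\geq0$ and converges to $(\bx^*,\br^*)$.
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:thm}.
\end{proof}

The corresponding result for integral action is\cite[Prop.~1]{ramp}, which is deduced there from the main theorem.
A frozen integrator is not asymptotically stable, however, so its convergence needs an additional argument, which we supply.

\begin{prop}\label{prop}
Let $(\bx^*,\br^*,\bz^*)$ be an interior equilibrium of Traffic Model~\ref{mod} under the schemes \eqref{eq:vac_x}, \eqref{eq:int}.
If Assumptions~\ref{asm:frozen} and~\ref{asm:pass} hold and \eqref{eq:gain} is satisfied for some $\xi_{ji}>0$, then the conclusions of Theorem~\ref{thm} hold for $(\bx^*,\br^*,\bz^*)$.
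\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:prop}.
\end{proof}

\begin{rem}
Step~1 of Appendix~\ref{app:thm} is a condensed form of the first part of\cite[App.~B]{ramp}.
From there,\cite{ramp} applies the invariance principle to the closed loop, shows that every $V_i$ is stationary on the resulting invariant set, and combines this with Assumption~\ref{asm:frozen} to reduce that set to a point.
Here the single inequality \eqref{eq:key} and the monotonicity of the energy do the work of all three stages.
After Step~1, the traffic equations and the output maps are never used again.
The only differential equation still involved is \eqref{eq:vac_x}, which is locally Lipschitz, and so non-uniqueness in the closed loop causes no difficulty.
Barbalat's lemma and converse Lyapunov functions are not needed either.
\end{rem}

\begin{rem}
The proof does not use the time invariance of the traffic equations.
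It applies verbatim to a continuous uncertainty $d_i(t,\rho_i)$ that has Lipschitz constant $v_i^{d,L}$ in $\rho_i$, provided that $d_i(t,\rho_i^*)$ does not depend on $t$.
Uncertainties that move the equilibrium are not covered.
\end{rem}

\section{An Example of Vehicular admission control Dynamics\label{sec:ex}}

This section shows that requirement (ii) of Problem~\ref{prb} is a real one.
It is not used in the proofs.

Suppose that region~1 receives no flow from other regions, that $L_1=1$, and that $g_1$ is affine with slope $\sigma>0$ near $\rho_1^*$, as on the free-flow branch of a triangular MFD.
With $\lambda=\sigma+\eta_1+1$ and $[a]_+=\max\{a,0\}$, take
\begin{align*}
\dot x_1&=-\lambda x_1,\\
u_1&=g_1(\rho_1^*)-(\eta_1+1)e_1+\sqrt{[x_1(e_1-x_1)]_+}.
\end{align*}
Assumption~\ref{asm:frozen} holds with $x_1^*=0$.
Since $x_1(e_1-x_1)\leq e_1^2/4$, the right-hand side of \eqref{eq:pass} is at least $e_1^2/2$, so Assumption~\ref{asm:pass} holds with $V_1=x_1^2/2$.
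In the other regions take $u_i=u_i^*-\eta_ie_i$, where $u_i^*$ balances \eqref{eq:rho} at $\br^*$.
Choose all $\eta_i$ large enough for \eqref{eq:gain}.

Near the equilibrium,
\begin{equation*}
\dot e_1=-\lambda e_1+\sqrt{[x_1(e_1-x_1)]_+}.
\end{equation*}
Let $x_1(0)=e_1(0)=\epsilon$ with $\epsilon>0$ small, so that $x_1(t)=\epsilon\exp(-\lambda t)$.
Then both
\begin{equation*}
e_1(t)=x_1(t)\quad\text{and}\quad e_1(t)=(1+t^2/4)\,x_1(t)
\end{equation*}
solve this equation and remain in $(0,\epsilon]$.
Hence uniqueness fails in every neighbourhood of the equilibrium, although Theorem~\ref{thm} applies.

\section{Conclusions\label{sec:concl}}

The local stability theorem of\cite{ramp} for passive VAC schemes was derived from an energy inequality and one Gronwall estimate, with its gain condition unchanged.
The argument dispenses with invariance theory, applies directly to non-unique solutions, and extends to schemes with a parallel integrator.
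It would be of interest to adapt it to demand or uncertainty that shifts the equilibrium over time.

\appendices

\section{Proof of Theorem~\ref{thm}\label{app:thm}}

\begin{proof}
Let $\bphi(s,\bp)$ be the state of the frozen controllers at time $s$, starting from $\bp$.
By Assumption~\ref{asm:frozen}, for every small $\delta>0$ the function
\begin{equation*}
\beta(s)=\sup_{|\bp-\bx^*|\leq\delta}|\bphi(s,\bp)-\bx^*|
\end{equation*}
is bounded and tends to zero as $s\to\infty$.\footnote{This is the familiar uniformity of asymptotic stability. To check it, take $\delta$ such that frozen solutions from the closed $\delta$-ball stay within distance $1$ of $\bx^*$ and converge to it. Given $\epsilon>0$, choose an open ball $\mathcal{O}$ about $\bx^*$ from which frozen solutions stay within distance $\epsilon$. The relatively open sets $\{\bp:\bphi(s,\bp)\in\mathcal{O}\}$, $s\geq0$, cover the $\delta$-ball, so finitely many do. Beyond the largest of their times, $\beta\leq\epsilon$.}
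Fix such a $\delta$, small enough that $x_i\in\mathcal{X}_i$, $-\rho_i\in\mathcal{U}_i$ and $0<\rho_i<\rho_i^J$ for all $i$ on the closed ball $\mathcal{B}$ of radius $\delta$ about $(\bx^*,\br^*)$.

\smallskip
\noindent\textit{Step 1: The density error is square integrable.}
Let
\begin{equation*}
V=\sum_{i\in\mathcal{N}}\Big(\frac{L_i}{2}e_i^2+V_i(x_i)\Big).
\end{equation*}
Subtract from \eqref{eq:rho} its equilibrium value, multiply by $e_i$ and add \eqref{eq:pass}.
The terms $e_i(u_i-u_i^*)$ cancel, so in $\mathcal{B}$
\begin{align}
\dot V&\leq\sum_{i\in\mathcal{N}}(\kappa_i-\eta_i)e_i^2+\sum_{(j,i)\in\mathcal{E}}a_{ji}|e_i||e_j|\nonumber\\
&\leq-\sum_{i\in\mathcal{N}}\zeta_ie_i^2,\label{eq:energy}
\end{align}
where the second line uses $|e_i||e_j|\leq e_i^2/(2\xi_{ji})+\xi_{ji}e_j^2/2$.

Let $m>0$ be the minimum of $V$ on the boundary of $\mathcal{B}$, and let $\mathcal{M}$ be the set of interior points of $\mathcal{B}$ at which $V<m$.
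Take any solution starting in $\mathcal{M}$, and write $V(t)$ for the value of $V$ along it.
By \eqref{eq:energy} it cannot reach the boundary of $\mathcal{B}$, so it exists and stays in $\mathcal{B}$ for all $t\geq0$.
Since $\delta$ may be arbitrarily small, this proves stability.
Integrating \eqref{eq:energy} gives $\int_0^\infty|\be|^2\,d\tau<\infty$.
By the Cauchy--Schwarz inequality, for each fixed $T>0$,
\begin{equation}\label{eq:window}
I_T(t):=\int_t^{t+T}|\be(\tau)|\,d\tau\to0\quad\text{as }t\to\infty.
\end{equation}

\smallskip
\noindent\textit{Step 2: The controller states converge.}
Let $K$ be a Lipschitz constant of $\bchi$ on the compact set where $|\bx-\bx^*|\leq\max\{\delta,\sup\beta\}$ and $|\be|\leq\delta$.
Start the frozen controllers from $\bx(t)$, and put $D(s)=|\bx(t+s)-\bphi(s,\bx(t))|$.
Subtracting the two differential equations and integrating gives
\begin{equation*}
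D(s)\leq KI_T(t)+K\int_0^sD(\tau)\,d\tau,\quad0\leq s\leq T.
\end{equation*}
Gronwall's inequality yields $D(T)\leq K\exp(KT)I_T(t)$, and therefore
\begin{equation}\label{eq:key}
|\bx(t+T)-\bx^*|\leq\beta(T)+K\exp(KT)\,I_T(t).
\end{equation}
By \eqref{eq:window}, $\limsup_{t\to\infty}|\bx(t)-\bx^*|\leq\beta(T)$ for every $T>0$.
Hence $\bx(t)\to\bx^*$.

\smallskip
\noindent\textit{Step 3: The densities converge.}
As $\be$ is square integrable, $\be(t_k)\to\mathbf{0}$ for some sequence $t_k\to\infty$.
By Step~2, $V(t_k)\to0$.
Since $V(t)$ is non-increasing, it tends to zero, and $L_ie_i^2/2\leq V$ gives $\br(t)\to\br^*$.
\end{proof}

\section{Proof of Proposition~\ref{prop}\label{app:prop}}

\begin{proof}
Take $\mathcal{B}$ in the space of $(\bx,\br,\bz)$ and, as in\cite{ramp}, add $\upsilon_i(z_i-z_i^*)^2/2$ to $V$ for each $i$.
This term has derivative $-e_i(z_i-z_i^*)$, which cancels the new term in $L_ie_i\dot e_i$.
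Thus \eqref{eq:energy} still holds, and Steps~1 and~2 give stability, \eqref{eq:window} and $\bx(t)\to\bx^*$.

Now write \eqref{eq:rho} as
\begin{equation}\label{eq:h}
L_i\dot e_i=h_i(\bx,\br)+z_i-z_i^*,
\end{equation}
where $h_i$ is continuous and vanishes at $(\bx^*,\br^*)$.
For each $\epsilon>0$ there is a constant $C$ with $|h_i|\leq\epsilon+C(|\bx-\bx^*|+|\be|)$ on $\mathcal{B}$.
Hence $\int_t^{t+T}|h_i|\,d\tau\to0$ as $t\to\infty$, for each fixed $T$.
Also, $z_i$ varies by at most $I_T(t)/\upsilon_i$ on $[t,t+T]$.
Integrating \eqref{eq:h} over this interval and using $|e_i|\leq\delta$, we obtain
\begin{equation*}
T\limsup_{t\to\infty}|z_i(t)-z_i^*|\leq2L_i\delta.
\end{equation*}
Since $T$ is arbitrary, $\bz(t)\to\bz^*$.
Step~3 now gives $\br(t)\to\br^*$.
\end{proof}

\end{document}
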